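# Witness Operators Restore Interpolation for Finite Arrays with Counting Exactly over Distal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study interpolation for the simple flat array fragment when data variables may occur inside set comprehensions, as in "some value is held by a majority". Over Presburger arithmetic this fragment lacks quantifier-free interpolation, even with iterated diffs, and no decidable conservative extension of it has uniform interpolation. We recover ordinary and general interpolation by adding an infinite family of witness operators, that is, Skolem functions specified inside the fragment. For finite arrays over a data domain with quantifier elimination, such a repair exists if and only if the domain is distal. Over linear integer or rational arithmetic the resulting theory is decidable and its interpolants are computable. The positive result also holds with regular constraints on word or tree positions in place of counting.

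## 1. Introduction

Interpolation lets a model checker turn the refutation of a single error trace into a candidate invariant. For the method to iterate, interpolants must belong to a decidable language that is closed under Boolean operations and again has interpolants. For extensional arrays, such a language is obtained by adding a function diff that returns a position where two arrays differ [BGR12].

Fault-tolerant protocols need more, because their correctness rests on thresholds [DHV+14]. A typical assertion is
$$3\,|\{i \mid \mathit{vote}[i]=z\}|>2n,$$
where $n$ is the number of processes and $z$ is a data variable. The simple flat fragment of Alberti, Ghilardi and Pagani [AGP16] is a decidable logic for such assertions.

Raya and Ringeissen [RR26] obtain uniform interpolants for a version of this fragment by eliminating existential quantifiers. In their treatment, the element symbols inside a comprehension are constants, which are never eliminated. In a protocol proof, however, the value $z$ may well be local to one part of the trace. This paper treats that case.

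We ask when interpolation can be repaired in the manner of diff. A *witness operator* is a function symbol that chooses a solution of a formula of the fragment which always has one. Such operators can be removed before a satisfiability check, so existing decision procedures still apply. The answer is given by distality, a model-theoretic notion due to Simon [Sim13].

**Theorem 1.1.** *Let $\mathcal M$ be a structure with quantifier elimination that has a sort for Presburger arithmetic. For the theory of finite arrays over $\mathcal M$ with comprehensions and cardinalities, the following are equivalent.*

1. *$\mathcal M$ is distal.*
2. *Some extension by witness operators has quantifier-free interpolation.*
3. *Some extension by witness operators has general quantifier-free interpolation.*

*If $\mathcal M$ is effectively distal, as linear integer and rational arithmetic are, the extension can be taken decidable, with computable interpolants.*

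The proof relaxes a local data variable into an array whose entries the other formula cannot tell apart. We show that every array has a certificate of bounded size of one of two kinds. One kind refutes the first formula. The other lists relaxed solutions of it, one of which can be merged with any solution of the second formula.

**Related work.** As reported in [RR26], the interpolation problem for the simple flat fragment was left open in [GGKN23]. Like these papers, we use the link between interpolation and amalgamation from [BGR12, BGR14]. Interpolation fails for the array property fragment [HS19], and for some first-order fragments every extension with interpolation and suitable closure properties is undecidable [tCC23]. We know of no earlier decidable interpolating extension of an array logic that has both cardinalities and local data variables in comprehensions.

Our elimination of array variables is that of Feferman and Vaught [FV59]; see [Bès08] for its use on words. Lemma 6.3 is a form of the cutting argument of Chernikov and Starchenko [CSt18]. The combination of linear programming duality with $\varepsilon$-nets comes from the $(p,q)$-theorem [AK92], and was used in model theory in [CSi15, EK19].

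**Contributions.** For finite arrays over data with quantifier elimination, we

- construct witness extensions with general interpolation over every distal domain, for counting, for counting over initial segments, and for regular constraints;
- prove that, with counting, no witness extension interpolates if the domain is not distal, or if comprehensions may use arbitrary Presburger formulas in the position and the entry;
- prove that, over the integers, uniform interpolation is incompatible with decidability, while a restricted form of it holds in our extension.

**Paper organisation.** Sections 2 and 3 fix the logical background and the array theories. Section 4 gives an example. Section 5 derives amalgamation from a reduction property, which Section 6 establishes over distal data. Section 7 proves the converse. Section 8 treats uniform interpolation, and Section 9 concludes.

## 2. Preliminaries

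Single letters may stand for finite tuples, sorts are left implicit, and $[n]=\{1,\dots,n\}$.

**Definition 2.1.** A theory $T$ has *quantifier-free interpolation* if, for all quantifier-free $A(s,x)$ and $B(s,x')$ with $T$-unsatisfiable conjunction, some quantifier-free $J(s)$ is entailed by $A$ and inconsistent with $B$. The property is *general* if $A$ and $B$ may also contain uninterpreted symbols, of which $J$ uses only the common ones.

A *cover* of $\exists x\,A(s,x)$ is a quantifier-free consequence $C(s)$ that entails all its quantifier-free consequences. The theory has *uniform interpolation* if covers always exist. We call $T$ *decidable* if satisfiability of its quantifier-free formulas is decidable.

**Definition 2.2.** A universal theory has *strong amalgamation* if any two models that intersect in a common substructure $N$ embed into a third model by maps that agree on $N$ and identify no other elements.

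**Theorem 2.3** ([BGR14]). *A universal theory has general quantifier-free interpolation if and only if it has strong amalgamation.*

**Definition 2.4.** A *data domain* is a many-sorted structure $\mathcal M$ with quantifier elimination, one of whose sorts is $\mathbb Z$ with the symbols of Presburger arithmetic. Its elements are *scalars* and its formulas are *data formulas*. We write $M^x$ for the set of values of $x$. A *definable family* consists of the sets defined by one data formula as its parameters vary. The domain is *NIP* if every definable family has finite VC-dimension.

Any element structure with quantifier elimination yields a data domain by disjoint union with $\mathbb Z$. We may also take $\mathcal M=\mathbb Z$, so that entries can be compared with cardinalities.

**Definition 2.5.** $\mathcal M$ is *distal* if for every finite set $\Gamma(x,v)$ of data formulas there are a number $d$ and a definable family of *cells* $\Delta_t\subseteq M^x$, with $t\in[d]\times(M^v)^d$, such that the following holds. For every finite nonempty $S\subseteq M^v$, each $x$ lies in a cell $\Delta_t$, with $t\in[d]\times S^d$, on which every formula of $\Gamma(x,s)$, $s\in S$, has constant truth value. We call such a cell an *$S$-cell*.

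The domain is *effectively distal* if its first-order theory is decidable and the family can be computed from $\Gamma$.

The first component of $t$ selects one of finitely many shapes. For $|S|\ge2$ it can be coded by equalities between the other components. This is therefore the characterisation of Simon's notion in [CSi15, Theorem 21]. It implies NIP [CSt18, Fact 2.5 and Remark 2.6].

**Example 2.6.** Presburger arithmetic, $(\mathbb Q,+,<)$ and $(\mathbb Q,<)$ are effectively distal. Write $\Gamma$ using congruences and inequalities that compare a linear form in $x$ with one in $v$. For each inequality, keep the strongest instance over $S$ that holds at $x$ and the strongest negated instance that holds at $x$. Together with the residues of $x$, these define an $S$-cell.

Disjoint unions preserve distality and its effective form, by intersecting cells. The real and $p$-adic fields are distal [Sim13]. An infinite set with equality alone is not.

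**Theorem 2.7** ($\varepsilon$-nets, [HW87]). *From $D$ and a rational $\varepsilon>0$ one can compute $m$ with the following property. For every set system of VC-dimension at most $D$ and every finitely supported probability measure, some set of at most $m$ points meets every member of measure at least $\varepsilon$.*

## 3. Theories of Arrays

We treat counting and regular constraints together.

**Definition 3.1.** An *index logic* consists of a class of finite nonempty index sets $I$, possibly with additional structure, and a family of *aggregates*. An aggregate assigns an integer to each tuple of subsets of $I$ of a given length. An *index formula* $\Phi(z;X)$ is a data formula in which some integer variables are replaced by aggregates of Boolean combinations of the set variables $X$. We require that:

- emptiness and being a singleton are expressible by index formulas;
- for each index formula $\Phi(z;X,Y)$, the formula $\exists Y\,\Phi$ is equivalent to an index formula, uniformly in $I$.

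The logic is *effective* if this elimination is computable and one can decide whether an index formula without free variables holds for some $I$.

**Example 3.2.** The *counting logic* has the index sets $[n]$ and the aggregate $|X|$. One eliminates $Y$ by quantifying over the number of elements that it takes from each Venn region of $X$ [FV59, KNR05].

The *regular logic* has finite words, or finite binary trees, as index sets. Its aggregates are the truth values of monadic second-order formulas. Each index formula is a disjunction of conjunctions of a data formula and a monadic formula, so set quantifiers can be absorbed.

Both logics are effective when the first-order theory of $\mathcal M$ is decidable.

The *base language* has the sorts of $\mathcal M$, a sort of indices, a sort of sets, and an array sort for each scalar sort. We call indices, sets and arrays *vectors*. The entry $a[i]$ of a set $a$ is $1$ if $i\in a$ and $0$ otherwise. An index has the entries of its singleton.

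The symbols are those of $\mathcal M$, equality, the aggregates, and a set-valued function
$$\{i\mid\varphi(z,a[i])\}$$
of scalars $z$ and vectors $a$ for each quantifier-free data formula $\varphi$. Quantifiers in data formulas are tacitly eliminated. A *base formula* is a quantifier-free formula of this language.

The *standard structure* over $I$ consists of $\mathcal M$ and all vectors over $I$. Satisfiability refers to standard structures. With counting we obtain the fragment of [RR26], with variables $z$ allowed in comprehensions. With the regular logic we can express acceptance by the parametric automata of [JLMR23], for sequences of a common length.

**Lemma 3.3** (Normal form). *Let $s$ consist of scalars $e$ and vectors $a$. Up to fresh existentially quantified variables, each base formula $A(s,x)$ is equivalent to one of the form*
$$\Phi(e,z;X_1,\dots,X_r),\qquad X_l=\{i\mid\varphi_l(z,a[i],c[i])\},\tag{3.1}$$
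*where $\Phi$ is an index formula and $z,c$ are the scalar and vector variables outside $s$.*

*Moreover, for each set or index variable $b$, the $\varphi_l$ include $b[i]=0$ and $b[i]=1$. The formula $\Phi$ implies that the two corresponding sets cover $I$, and that the second is a singleton if $b$ is an index.*

*Proof.* Name all nested terms by fresh variables, and copy $e$ into fresh scalars for use inside comprehensions. An equation between vectors, or between a set variable and a comprehension, says that a certain comprehension is empty. A set variable $b$ under an aggregate becomes $\{i\mid b[i]=1\}$. The last conditions are valid and can be added as conjuncts. ∎

For $p\in\{0,1\}^r$, let $\varphi^p$ say that the $\varphi_l$ have the truth values $p$. A *colouring* is a map $\kappa:I\to\{0,1\}^r$. We write $\Phi(e,z;\kappa)$ for $\Phi$ evaluated at the sets $\{i\mid\kappa(i)_l=1\}$. By the last part of the lemma, any entries that produce a colouring satisfying $\Phi$ form vectors of the correct sorts.

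**Lemma 3.4.** *Let $\Phi$ be an index formula and let $\eta^p(\alpha,v)$, for $p\in\{0,1\}^r$, be data formulas. There are a data formula $\xi$ and a tuple of integer terms $k(\alpha,a)$ such that $\xi(z,e,k(\alpha,a))$ holds exactly when some colouring $\kappa$ satisfies $\Phi(e,z;\kappa)$ and $\eta^{\kappa(i)}(\alpha,a[i])$ for all $i$.*

*Proof.* Let $X^p$ denote the Venn regions of $X$. Eliminate the set quantifiers from $\exists X\,(\Phi\wedge\bigwedge_pX^p\subseteq Y^p)$, and substitute $\{i\mid\eta^p(\alpha,a[i])\}$ for $Y^p$. ∎

**Definition 3.5.** A base formula $\chi(s,w)$ is a *total specification* if $\forall s\exists w\,\chi$ holds in every standard structure. Given a set $W$ of total specifications, add a tuple $f_\chi$ of *witness operators* for each $\chi\in W$. A *$W$-structure* is a standard structure with any functions satisfying $\forall s\,\chi(s,f_\chi(s))$. The *witness extension* $T_W$ is the set of universal sentences true in all $W$-structures.

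A quantifier-free formula is thus $T_W$-satisfiable exactly when some $W$-structure satisfies it. Reads, writes, constant arrays, pointwise maps and diff are all witness operators.

**Lemma 3.6.** *For every quantifier-free formula $F(s)$ of $T_W$ there is a base formula $F^\circ(s,x)$ with the following property. In each standard structure, $\exists x\,F^\circ$ holds at $s$ exactly when $F$ holds at $s$ in some expansion to a $W$-structure.*

*Proof.* Working from the inside out, replace each application $f_\chi(u)$ by fresh variables $w$ and conjoin $\chi(u,w)$. For any two applications of the same operators, conjoin $u=u'\to w=w'$. A solution defines the operators at finitely many arguments, and totality extends them to the rest. ∎

**Corollary 3.7.** *If the index logic is effective, $\mathcal M$ has a decidable first-order theory and $W$ is computably presented, then $T_W$ is decidable.*

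*Proof.* Put $F^\circ$ in normal form with $s$ empty, and apply Lemma 3.4 with $\eta^p(z):=\exists u\,\varphi^p(z,u)$. Each set $Y^p$ is then $\emptyset$ or $I$, according to a data formula. Distinguishing cases and quantifying $z$ leaves an index formula without free variables. ∎

For counting over $\mathbb Z$, the problem is in NP by [AGP16, Theorem 3], provided that each operator in the input is accompanied by its specification.

## 4. Motivating Example

Work with counting over $\mathbb Z$, and write $n$ for $|I|$. Consider
$$A:\ 2\,|\{i\mid a[i]=z\}|>n,\qquad\qquad B:\ 2\,|\{i\mid a[i]<y\}|=n.$$
These are inconsistent, since all entries equal to $z$ lie on one side of $y$. Only $a$ is shared.

The iterated diffs of [RR26] list positions at which a relation fails, repeating the last one when no more exist. We allow them on any set term $X$ and write $\operatorname{diff}^j(X)$.

**Proposition 4.1.** *$A$ and $B$ have no quantifier-free interpolant in the base language with reads and iterated diffs.*

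*Proof.* Interpret $\operatorname{diff}^j(X)$ as the $j$-th smallest element of $X$, as the largest if $0<|X|<j$, and as $1$ if $X$ is empty. Given a candidate $J(a)$, let $h$ be the sum of the superscripts of its diff occurrences and let $n=2h+2$. For a sufficiently large multiple $V$ of the moduli in $J$, put
$$a[i]=V^{\min(i,h+1)},\qquad a'[i]=V^{\min(i,h+2)}.$$
Then $A$ has a solution at $a$, and $B$ has one at $a'$.

Evaluate the subterms of $J$ from the inside out, and let $t$ be the sum of the superscripts met so far. By induction:

- every term has the same value for $a$ and $a'$;
- index terms are at most $t$, and integer terms are $O(V^t)$ as $V$ grows;
- each set term contains all or none of the positions above $t$.

Indeed, the entries above $t$ are at least $V^{t+1}$ and divisible by the moduli, so no atom of a comprehension distinguishes them. Consequently the next $\operatorname{diff}^j$ returns a position at most $t+j$. Thus $J(a)$ and $J(a')$ agree. ∎

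The missing operator is the median, which has the total specification
$$2\,|\{i\mid a[i]<w\}|<n\le2\,|\{i\mid a[i]\le w\}|.$$
A majority value equals the median, so $2\,|\{i\mid a[i]=\operatorname{med}(a)\}|>n$ is an interpolant. Although $A$ only tests entries for equality, this repair uses their order. Section 7 shows that equality alone cannot support a repair.

## 5. Reduction Implies Strong Amalgamation

The new operators may themselves occur in the formulas to be interpolated. To handle this we keep track of equalities between local variables. Write $x\mathbin{\#}x'$ for the conjunction of the disequalities between components of $x$ and components of $x'$ of the same sort.

**Definition 5.1.** A *reduction* for base formulas $A(s,x)$ and $B(s,x')$ is a pair of base formulas $\chi_0(s,w)$, $\chi_1(s,w)$ such that:

- **(R1)** $\chi_0\vee\chi_1$ is a total specification;
- **(R2)** $\chi_0\wedge A$ is unsatisfiable;
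- **(R3)** for every subtuple $x''$ of $x'$, possibly empty, if $\chi_1\wedge B\wedge w\mathbin{\#}x''$ is satisfiable then so is $A\wedge B\wedge x\mathbin{\#}x''$.

A reduction for the normal forms of $A$ and $B$ is also one for $A$ and $B$.

**Theorem 5.2.** *Suppose that every pair of base formulas has a reduction with $\chi_0\vee\chi_1\in W$. Then $T_W$ has strong amalgamation, and hence general quantifier-free interpolation.*

*Proof.* Let $N_0,N_1$ be models of $T_W$ that intersect in a common substructure $N$. By compactness, it suffices to satisfy in a $W$-structure any finite set of literals from their diagrams, keeping the named elements of $N_0\setminus N$ and $N_1\setminus N$ distinct. We may take the literals flat, with witness operators occurring only in equations $f_\chi(u)=v$ between tuples of names.

Let $s$, $x$ and $x'$ list the named elements of $N$, $N_0\setminus N$ and $N_1\setminus N$. Form $A(s,x)$ from the literals of $N_0$ by replacing each equation $f_\chi(u)=v$ with $\chi(u,v)$ and adding all disequalities among $s,x$. Form $B(s,x')$ from $N_1$ in the same way. These formulas hold in $N_0$ and $N_1$ respectively.

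Take their reduction and put $w=f_{\chi_0\vee\chi_1}(s)$, a tuple in $N$. By (R2), the universal closure of $\chi_0\to\neg A$ belongs to $T_W$. So $\chi_0(s,w)$ fails in $N_0$, and $\chi_1(s,w)$ holds in $N$ and therefore in $N_1$. Since $x'$ lies outside $N$, the model $N_1$ satisfies $\chi_1\wedge B\wedge w\mathbin{\#}x'$. This formula is then satisfiable in a standard structure. By (R3), so is $A\wedge B\wedge x\mathbin{\#}x'$.

In such a solution, distinct names have distinct values. Define the operators at the named arguments as the removed equations prescribe. If both sides prescribe a value at the same argument, that argument lies in $N$ and the prescriptions agree. Totality extends these definitions to a $W$-structure. ∎

## 6. Quantifier-Free Interpolation

Throughout this section $\mathcal M$ is distal and the index logic is arbitrary. Fix $A$ in the normal form (3.1). Fix $B$ in normal form as well, with local scalars $y$, local vectors $c'$ and comprehension formulas $\psi_l(y,a[i],c'[i])$.

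### 6.1 Relaxed solutions

The *profile* $\pi(z,y)$ is the set of triples $(p,q,E)$ for which there are $v,u,u'$ such that
$$\varphi^p(z,v,u),\qquad\psi^q(y,v,u'),\qquad E=\{(j,k)\mid u_j=u'_k\}.$$
There are finitely many possible profiles, each defined by a data formula in $z,y$. A set $Z\subseteq M^z$ is *$y$-uniform* if $\pi(\cdot,y)$ is constant on it.

**Definition 6.1.** Fix a standard structure and values of $s=(e,a)$. A *relaxed solution over $Z$* consists of scalars $z\in Z$, vectors $c$, and arrays $\hat z$ with $\hat z[i]\in Z$ for all $i$, such that
$$\Phi(e,z;\hat X_1,\dots,\hat X_r),\qquad\hat X_l=\{i\mid\varphi_l(\hat z[i],a[i],c[i])\}.$$

**Lemma 6.2** (Merging). *Suppose that $(y,c')$ solves $B$ at $(e,a)$, and that $(z,c,\hat z)$ is a relaxed solution over a $y$-uniform set. Then $a,c,c'$ can be changed so that $A\wedge B$ holds, preserving all equalities and disequalities between components of $(z,c)$ and components of $(y,c')$.*

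*Proof.* At each position $i$, the entries $(a[i],c[i],c'[i])$ realise a triple in $\pi(\hat z[i],y)=\pi(z,y)$. Replace them by entries that realise the same triple for $(z,y)$. Both colourings and all scalars are unchanged, so $A$ and $B$ hold. The component $E$ preserves equalities and disequalities between the entries of $c$ and $c'$ at every position. ∎

The next lemma provides large uniform sets. It follows the argument of [CSt18, Claim 3.5].

**Lemma 6.3.** *There are a definable family $(Z_\alpha)$, a rational $\delta>0$ and a number $m_1$ with the following property. For every finitely supported probability measure $\mu$ on $M^z$, there are $\alpha_1,\dots,\alpha_{m_1}$ such that $\mu(Z_{\alpha_j})\ge\delta$ for all $j$, and for every $y$ some $Z_{\alpha_j}$ is $y$-uniform.*

*Proof.* Apply distality to the formulas $\pi(z,y)=P$, with $z$ as parameter, obtaining cells $\Delta_t\subseteq M^y$. Let $C_t$ be the set of $z$ for which $\pi(z,\cdot)$ is not constant on $\Delta_t$. The $C_t$ form a definable family. By Theorem 2.7, some nonempty set $S$, of size bounded independently of $\mu$, meets every $C_t$ of measure at least $1/2$.

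The $S$-cells cover $M^y$, and their number is bounded. For each of them $C_t\cap S=\emptyset$, so $\mu(C_t)<1/2$. The complement of $C_t$ is covered by the sets
$$Z_{t,P}=\{z\mid\pi(z,y)=P\text{ for all }y\in\Delta_t\}.$$
If $\Pi$ is the number of possible profiles, one of these sets has measure at least $\delta=1/(2\Pi)$. It is $y$-uniform for every $y\in\Delta_t$. Take $\alpha=(t,P)$, with $P$ coded by an integer. ∎

### 6.2 Bounded certificates

For fixed $s$, let $\operatorname{Ex}(Z)$ be the set of $z\in Z$ that are not the first component of any relaxed solution over $Z$. We call these values *excluded*. An excluded value belongs to no solution of $A$, since a solution gives a relaxed one with $\hat z$ constant.

For any definable family $(Z_\alpha)$, put
$$\eta^p(\alpha,v):=\exists z'\in Z_\alpha\ \exists u\ \varphi^p(z',v,u).$$
The entries $\hat z[i]$ and $c[i]$ can be chosen independently at each position. Hence a value $z\in Z_\alpha$ extends to a relaxed solution exactly when some colouring satisfies $\Phi(e,z;\kappa)$ and all the conditions $\eta^{\kappa(i)}(\alpha,a[i])$. Lemma 3.4 gives
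$$z\in\operatorname{Ex}(Z_\alpha)\iff z\in Z_\alpha\wedge\neg\xi(z,e,k(\alpha,a)).\tag{6.1}$$
The terms $k(\alpha,a)$ do not contain $z$. This will allow us to quantify universally over $z$ without leaving the base language.

We now take the family of Lemma 6.3. A second use of distality lets us work with finitely many excluded sets.

**Lemma 6.4.** *There is a definable family $(Z_t^+)$ with the following property. For every standard structure and every value of $s$, there is a finite nonempty set $F$ such that each $\operatorname{Ex}(Z_\alpha)$ is contained in some $\operatorname{Ex}(Z_t^+)$ with $t\in F$.*

*Proof.* Apply distality to the formulas $\eta^p(\alpha,v)$, obtaining cells $G_t\subseteq M^\alpha$. Put $Z_t^+=\bigcup_{\alpha\in G_t}Z_\alpha$. Given $s$, let $S=\{a[i]\mid i\in I\}$ and $F=[d]\times S^d$.

For any $\alpha$, choose an $S$-cell $G_t$ containing it, so that $Z_\alpha\subseteq Z_t^+$. The formula corresponding to $\eta^p$ for $Z_t^+$ is $\exists\alpha'\in G_t\,\eta^p(\alpha',v)$. On $S$ it agrees with $\eta^p(\alpha,v)$. Thus the same colourings are available over $Z_t^+$ and over $Z_\alpha$, and every excluded value of $Z_\alpha$ remains excluded. ∎

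**Theorem 6.5.** *Over a distal domain, every pair of base formulas has a reduction. It depends on $B$ only through the formulas $\psi_l$ and the sorts of their variables. It is computable if the domain is effectively distal and the index logic is effective.*

*Proof.* For a number $m_0$ chosen below, let $\chi_0$ say that
$$\operatorname{Ex}(Z_{t_1}^+)\cup\dots\cup\operatorname{Ex}(Z_{t_{m_0}}^+)=M^z.$$
Let $\chi_1$ say that $(z^j,c^j,\hat z^j)$ is a relaxed solution over $Z_{\alpha_j}$ for each $j\le m_1$, and that for every $y$ some $Z_{\alpha_j}$ is $y$-uniform. The tuple $w$ consists of all the $t_j,\alpha_j,z^j,c^j,\hat z^j$.

By (6.1) for the family $(Z_t^+)$, the universal quantifiers over $z$ and $y$ bind no variable inside an aggregate. They can therefore be eliminated in $\mathcal M$, and $\chi_0,\chi_1$ are base formulas. Condition (R2) holds because excluded values belong to no solution. Condition (R3) follows from Lemma 6.2.

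To prove (R1), fix a standard structure and a value of $s$, and take $F$ from Lemma 6.4. Consider the matrix with rows $t\in F$ and columns $z\in M^z$ whose entry is $1$ if $z\in\operatorname{Ex}(Z_t^+)$ and $0$ otherwise. It has finitely many distinct columns. By von Neumann's minimax theorem, one of two cases holds.

*Case 1: some probability measure on $F$ gives weight at least $\delta$ to every set $R_z=\{t\in F\mid z\in\operatorname{Ex}(Z_t^+)\}$.* By (6.1), the $R_z$ are preimages, under $t\mapsto(t,e,k(t,a))$, of members of one fixed definable family. Their VC-dimension is therefore bounded independently of $I$ and $s$. Theorem 2.7 gives a constant $m_0$ and points $t_1,\dots,t_{m_0}$ meeting every $R_z$. These satisfy $\chi_0$.

*Case 2: some finitely supported probability measure $\mu$ on $M^z$ satisfies $\mu(\operatorname{Ex}(Z_t^+))<\delta$ for all $t\in F$.* By Lemma 6.4, $\mu(\operatorname{Ex}(Z_\alpha))<\delta$ for every $\alpha$. The sets $Z_{\alpha_j}$ given by Lemma 6.3 have measure at least $\delta$. Each of them thus contains a value that is not excluded, and so carries a relaxed solution. These satisfy $\chi_1$.

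Under the effectiveness assumptions all the formulas above are computable. The VC-dimensions can be found by search, since shattering a set of a given size is a first-order condition. ∎

Let $W_0$ consist of the specifications $\chi_0\vee\chi_1$ just constructed.

**Corollary 6.6.** *Over a distal domain, $T_W$ has general quantifier-free interpolation for every set $W\supseteq W_0$ of total specifications. Under the effectiveness assumptions of Theorem 6.5, and for computably presented $W$, it is decidable and its interpolants are computable.*

*Proof.* Combine Theorems 5.2 and 6.5 with Corollary 3.7. Uninterpreted symbols are removed from satisfiability problems as in Lemma 3.6. Interpolants can then be found by enumeration. ∎

### 6.3 Initial segments

Loop invariants often count over a prefix of an array. Extend the base language of the counting logic by a predicate $\operatorname{init}(X)$, saying that $X$ is a possibly empty initial segment of $[n]$. Intervals with integer endpoints and reads at integer positions become witness operators. In particular, this extension covers the simple flat fragment in the original form of [AGP16], where indices are integers.

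**Proposition 6.7.** *Corollary 6.6 holds for counting with initial segments, for a suitable $W_0$.*

*Proof.* Lemma 3.6 and Theorem 5.2 apply unchanged. We must decide base formulas and construct reductions.

We may assume that $\operatorname{init}$ occurs only in top-level conjuncts $\operatorname{init}(X)$. To arrange this, replace an atom $\operatorname{init}(\tau)$ by $\tau=X$, for a fresh $X$ constrained by $\operatorname{init}(X)\wedge|X|=|\tau|$.

Pass to the distal domain $\mathcal M\sqcup(\mathbb Q,<)$ and add a shared array $o$ of the new sort. Obtain $A^*$ and $B^*$ by replacing each conjunct $\operatorname{init}(X)$ with $X=\{i\mid o[i]\le\rho\}$, for a fresh local $\rho$. When $o[i]=i$ for all $i$, these formulas are equivalent to $A$ and $B$ up to the fresh variables. Conversely, sorting the positions by $o$ turns any solution of $A^*\wedge B^*$ into one of $A\wedge B$ with the same disequalities. This settles decidability.

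Take a reduction $\chi_0^*,\chi_1^*$ for $A^*,B^*$. In each formula, put $o[i]=i$ and quantify existentially the witnesses of the new sorts. By the previous paragraph, the resulting conditions satisfy (R1)–(R3) for $A,B$. It remains to express them in the language with $\operatorname{init}$, using additional witnesses.

Lemmas 3.3 and 3.4 remove the quantified arrays of the new sort. Distinguish cases on the order type of the quantified rationals. Each such $\rho$ then matters only through the sets $L_\rho=\{i\mid i<\rho\}$ and $U_\rho=\{i\mid i\le\rho\}$. By density, a family of sets arises in this way exactly when:

- the sets are initial segments with $L_\rho\subseteq U_\rho$ and $|U_\rho\setminus L_\rho|\le1$;
- $U_\rho\subseteq L_{\rho'}$ whenever $\rho<\rho'$;
- $(L_\rho,U_\rho)=(L_{\rho'},U_{\rho'})$ whenever $\rho=\rho'$.

These conditions are expressible, so the sets can replace the rationals as witnesses. ∎

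## 7. Necessity of Distality

In this section the index logic is counting, and we assume that some witness extension $T_W$ has quantifier-free interpolation.

**Lemma 7.1.** *Let $A_1,\dots,A_m$ be base formulas with unsatisfiable conjunction that share only scalars $e$ and arrays $a$. There is a finite set $\Theta(w,v)$ of data formulas with the following property. For all $n$ and all values of $e,a$ over $[n]$, there are $l$ and $w$ such that $A_l$ has no solution at $(e,a')$ whenever, for every $i$, the entries $a'[i]$ and $a[i]$ satisfy the same formulas of $\Theta(w,\cdot)$.*

*Proof.* Successively interpolate $A_l$ against $J_1\wedge\dots\wedge J_{l-1}\wedge A_{l+1}\wedge\dots\wedge A_m$. This gives consequences $J_l(e,a)$ of the $A_l$ with unsatisfiable conjunction. Put each $(\neg J_l)^\circ$ in normal form. Let $\Theta$ contain the formulas $\exists u\,\varphi^p(z,v,u)$ from all these normal forms, with their tuples $z$ collected into $w$.

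Given $e,a$, expand the standard structure to a $W$-structure. Some $J_l$ fails there, so the normal form of $(\neg J_l)^\circ$ has a solution. Its scalars supply $w$. For $a'$ as in the statement, the local vectors can be chosen anew at each position so as to preserve the colouring. By Lemma 3.6, $J_l(e,a')$ fails in some $W$-structure over $[n]$. Hence $A_l$ has no solution at $(e,a')$. ∎

The next proof adapts the pair of formulas used in [HS19].

**Lemma 7.2.** *$\mathcal M$ is NIP.*

*Proof.* Otherwise some data formula $\theta(x,y)$ realises every finite Boolean matrix. Take shared tuples of arrays $a,b$. Let $A_1$ say that $x$ occurs in $a$ and that $\theta(x,b[j])$ holds for all $j$. Let $A_2$ say that $y$ occurs in $b$ and that $\theta(a[i],y)$ fails for all $i$. These base formulas are inconsistent. Take $\Theta$ from Lemma 7.1 and put $h=2^{|\Theta|}$.

For large $n$ there is an $n\times n$ Boolean matrix with the following property. For every $H\subseteq[n]$ of size at most $h$, some row $i\notin H$ is $1$ on $H\cup\{i\}$, and some column $j\notin H$ is $0$ on $H\cup\{j\}$. Indeed, a random matrix fails with probability at most $2(n+1)^h(1-2^{-h-1})^{n-h}$. Choose $a,b$ so that $\theta(a[i],b[j])$ is this matrix.

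For any $w$, let $H$ contain one position for each occurring pattern of truth values of $\Theta(w,\cdot)$. Take $i$ as above. At every position other than $i$, replace the entries by those of its representative in $H$. The patterns are preserved, and now $x=a[i]$ solves $A_1$. Using $j$ instead gives a solution of $A_2$. This contradicts Lemma 7.1. ∎

We use three facts about Keisler measures, that is, finitely additive probability measures on definable sets, over models of an NIP theory. They are due to [HPS13] and [Sim13, Theorem 1.1], and appear as Facts 2.12, 2.15 and 2.16 in [CSt18].

- A measure is *generically stable* exactly when, on each definable family, it is uniformly approximated to any accuracy by the empirical measure of a finite sequence.
- A measure is *smooth* exactly when, for each definable family and $\varepsilon>0$, there are finitely many pairs of definable sets $U\subseteq U'$, with $U'\setminus U$ of measure less than $\varepsilon$, such that each member of the family lies between the sets of some pair.
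- The theory is distal exactly when every generically stable measure over every model is smooth.

**Theorem 7.3.** *If some witness extension of the counting theory over $\mathcal M$ has quantifier-free interpolation, then $\mathcal M$ is distal.*

*Proof.* Fix a data formula $\varphi(z,v)$ and a rational $\varepsilon\in(0,1)$. The shared variables are arrays $a$ and integer arrays $b=(b_1,\dots,b_m)$. For $l\le m$, let $A_l$ say that each $\beta\in\{0,1\}^m$ equals $b[i]$ at exactly $n/2^m$ positions, and that
$$|2g_l-n|\ge\varepsilon n,\qquad\text{where }g_l=|\{i\mid\varphi(z_l,a[i])\leftrightarrow b_l[i]=1\}|.$$

*These formulas are jointly unsatisfiable for large $m$.* Given a solution, let $\sigma(i)\in\{0,1\}^m$ list the truth values of the $\varphi(z_l,a[i])$, complementing coordinate $l$ when $2g_l<n$. On average over $i$, the vectors $\sigma(i)$ and $b[i]$ agree in a fraction at least $1/2+\varepsilon/2$ of their coordinates.

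By Lemma 7.2 and the Sauer–Shelah lemma, $\sigma$ takes at most $(m+1)^D$ values, where $D$ depends only on $\varphi$. By Hoeffding's inequality, at most a fraction $\exp(-\varepsilon^2m/8)$ of all $\beta$ agree with a fixed vector in more than $(1/2+\varepsilon/4)m$ coordinates. The average agreement is therefore at most
$$\tfrac12+\tfrac\varepsilon4+(m+1)^D\exp(-\varepsilon^2m/8),$$
which is less than $1/2+\varepsilon/2$ for large $m$.

Fix such an $m$ and take $\Theta$ from Lemma 7.1. Partition $M^v$ according to the truth values of $\Theta(w,v,\beta)$ for all $\beta\in\{0,1\}^m$. Let $\partial(w,z)$ be the union of the parts on which $\varphi(z,\cdot)$ is not constant. These sets form a definable family. We claim:

$(*)$ *For every finite nonempty sequence $S$ in $M^v$ there is $w$ such that, for all $z$, less than a fraction $\varepsilon$ of $S$ lies in $\partial(w,z)$.*

Let the entries $(a[i],b[i])$ enumerate $S\times\{0,1\}^m$, and take $l,w$ from Lemma 7.1. Suppose that some $z$ violates the claim. At the positions with $a[i]\in\partial(w,z)$, we can change $a[i]$ within its part so that $\varphi(z,a[i])$ always agrees with $b_l[i]$. We can also make it always disagree. The two resulting values of $g_l$, for $z_l=z$, differ by at least $\varepsilon n$. One of them thus satisfies $A_l$, contrary to the lemma. This proves $(*)$.

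For each length of $S$, statement $(*)$ is first-order, so it holds in every model of the theory of $\mathcal M$. Let $\mu$ be a generically stable measure over such a model. Choose $S$ approximating $\mu$ within $\varepsilon$ on the family $\partial(w,z)$, and take $w$ from $(*)$. Then $\mu(\partial(w,z))<2\varepsilon$ for all $z$.

Each set defined by $\varphi(z,\cdot)$ consequently lies between two unions of parts of one finite definable partition, whose measures differ by less than $2\varepsilon$. Since $\varphi$ and $\varepsilon$ were arbitrary, $\mu$ is smooth. Hence $\mathcal M$ is distal. ∎

Corollary 6.6 and Theorem 7.3 prove Theorem 1.1. In particular, infinitely many values with equality alone admit no repair by witness operators, but they do once a dense order is added. For a domain that is not NIP, such as the random graph, no expansion helps.

The restriction to *simple* formulas is also needed. In the full flat fragment of [AGP16], comprehensions have the form $\{i\mid\varphi(z,i,a[i])\}$, with $\varphi$ an arbitrary Presburger formula.

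**Proposition 7.4.** *No witness extension of the full flat fragment has quantifier-free interpolation.*

*Proof.* Otherwise Lemma 7.1 holds, by the same proof, with formulas $\Theta(w,i,v)$. Share an array $a$ and an integer $L$. Let $A_1$ say that some $L$ consecutive entries are $1,\dots,L$. Let $A_2$ say that some $y\in[L]$ does not occur in $a$. These are inconsistent.

For each $w$, the formulas of $\Theta$ are Boolean combinations of congruences modulo a fixed $D$ and of inequalities given by boundedly many lines in the $(i,v)$-plane. The directions of the lines do not depend on $w$. Implicit constants below depend only on $\Theta$.

Take $K$ large, and then a much larger multiple $L$ of $K$. A *block* is a sequence $(t+Dr_t)_{t\in[L]}$, where $0\le r_t<K$ and each value of $r_t$ is used at most $2L/K$ times. Let $a$ concatenate sufficiently many copies of every block. Fix $w$. A non-horizontal line meets the strip $|v|\le2L$ over only $O(1)$ of these copies.

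Choose a block with $r_t=0$ for all $t$ within $KD$ of a horizontal line, and a copy over which no other line meets the strip. Replacing this copy by $1,\dots,L$ preserves $\Theta$ at every position and solves $A_1$.

Call a point $(i,a[i])$ *pinned* if it lies within vertical distance $D$ of a non-vertical line. Horizontal lines pin points with $O(1)$ distinct values. Lines of slope $1$ pin $O(L/K)$ points, and the remaining lines pin $O(K)$ points. Some $y\in[L]$ is therefore not the value of a pinned point. Adding $D$ to every entry of $a$ equal to $y$ preserves $\Theta$ and solves $A_2$. Neither formula is refuted by $w$, a contradiction. ∎

## 8. Uniform Interpolation Properties

The interpolants of Section 6 depend on $B$ only through its comprehension formulas. In particular, they do not depend on its thresholds.

**Corollary 8.1.** *Let $\mathcal M$ be distal. Fix a base formula $A(s,x)$ and a finite list $\psi$ of comprehension formulas. There is a quantifier-free consequence $J(s)$ of $A$ in $T_{W_0}$ that is an interpolant for every $B$ which is inconsistent with $A$ and is in normal form with comprehension formulas $\psi$.*

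*Proof.* By Theorem 6.5, one reduction serves all these $B$. Put $J:=\neg\chi_0(s,f_{\chi_0\vee\chi_1}(s))$. By (R2), $A$ entails $J$. In turn $J$ entails the corresponding instance of $\chi_1$, which is inconsistent with $B$ by (R3) for the empty subtuple. ∎

The dependence on $\psi$ cannot be removed, even by extensions that do not consist of witness operators.

**Theorem 8.2.** *Let $T$ be any theory whose language contains the base language for counting over $\mathbb Z$, and in which exactly the same base formulas are satisfiable as in standard structures. If $T$ has uniform interpolation, then $T$ is undecidable.*

*Proof.* Fix a deterministic counter machine whose sets of accepted and rejected inputs are recursively inseparable. Configurations are tuples of integers. The transition relation $\operatorname{Step}(u,v)$ and the set $\operatorname{Rej}(v)$ of rejecting configurations are given by data formulas. We assume that halting configurations have no successor and that the initial configuration $\iota_k$ on input $k$ is not halting.

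Write $\operatorname{occ}(u)$ for $|\{i\mid a[i]=u\}|\ge1$, and put
$$G(a,u,v):=\operatorname{occ}(u)\wedge\operatorname{Step}(u,v)\wedge(\neg\operatorname{occ}(v)\vee\operatorname{Rej}(v)).$$
Let $C(a)$ be a cover of $\exists u,v\,G$, and let $F_k:=\neg C(a)\wedge\operatorname{occ}(\iota_k)$.

Suppose that $k$ is rejected. The formula $\neg C$ entails every instance of $\neg G$. By induction along the run, $F_k$ entails that each of its configurations occurs and is not rejecting. So $F_k$ is unsatisfiable.

Suppose that $k$ is accepted. Let $R(a)$ be the base formula saying that the entries of $a$ are exactly the configurations of this finite run. It is satisfiable and inconsistent with $G$. The cover therefore entails $\neg R$. Hence $R$ entails $F_k$, and $F_k$ is satisfiable.

A decision procedure for the formulas $F_k$ would thus separate the accepted inputs from the rejected ones. ∎

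## 9. Conclusion

Local data variables change the interpolation problem for the simple flat fragment. Over the integers, iterated diffs do not suffice, and uniform interpolation would cost decidability. Ordinary and general interpolation can still be obtained by witness operators. For finite arrays with counting, over data with quantifier elimination, this is possible precisely when the data are distal.

Our signature is infinite, and we have not bounded the size of the specifications. It would be useful to find a short list of operator schemes for linear arithmetic, generalising the median. We also leave open whether extensions of a different kind can combine decidability and interpolation for the full flat fragment, or for counting over data with no distal expansion.
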